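\documentclass[a4paper,12pt]{amsart}
\usepackage[margin=28mm]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[colorlinks]{hyperref}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\e}{\varepsilon}
\newcommand{\dif}{\mathrm{d}}
\newcommand{\Div}{\operatorname{div}}
\newcommand{\osc}{\operatorname*{osc}}

\begin{document}

\title[Euler--Maruyama scheme in a rough potential]{Euler--Maruyama approximation of the ergodic measure of SDEs in a rough potential: the exact error and the thresholds $1/3$ and $1/6$}
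\author{Claude}
\date{Autonomous unpublished manuscript}

\keywords{Euler--Maruyama scheme; Distributional drift; Invariant measure; Zvonkin's transform; Poisson equation; Spurious drift; Fractional Brownian motion}

\begin{abstract}
Consider the stochastic differential equation on $\R^d$
\[
\dif X_t=(-\nabla V(X_t)+b_2(X_t))\,\dif t+\sqrt2\,\dif W_t ,
\]
where $b_2$ is dissipative and smooth with bounded derivatives, and $V$ is compactly supported and only $\alpha$-H\"older continuous, $0<\alpha<1$. We mollify $V$ at a small scale $r$ and run the Euler--Maruyama scheme with step $\eta\le r^2$, without Zvonkin's transform. We prove that the worst Wasserstein-1 error of its invariant measure over a H\"older ball has the exact order $\min\{1,\,r^{2\alpha}+\eta^2r^{3\alpha-5}\}$. The best choice of $r$ gives the rate $\eta^{4\alpha/(5-\alpha)}$.

The second term comes from a spurious drift which is cubic in $V$. For $r=\sqrt\eta$ it produces a threshold at $\alpha=1/3$. Above it the scheme converges. At it the scheme can acquire an additional drift along a subsequence. Below it, for a generic $V$ in the H\"older closure of the smooth potentials supported in a ball, every probability measure on that ball is a limit point. In dimension one, with a bounded confining $b_2$ and a localized fractional Brownian potential, the threshold is the Hurst index $1/6$, and below it the invariant measure collapses to a random point independent of the potential.
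\end{abstract}

\maketitle

\section{Introduction}

The subject of this paper is the ergodic measure $\mu^V$ of the stochastic differential equation (SDE)
\begin{equation}\label{e:SDE}
\dif X_t=(b_1(X_t)+b_2(X_t))\,\dif t+\sqrt2\,\dif W_t,\qquad b_1=-\nabla V,
\end{equation}
on $\R^d$. Here $W$ is a standard Brownian motion and $b_2$ is smooth and dissipative. The potential $V$ is only $\alpha$-H\"older continuous, so the singular part $b_1$ is a distribution of regularity $\alpha-1\in(-1,0)$. The classical example of such a drift is the diffusion in a Brownian potential \cite{Brox}. We do not assume that $b_2$ is a gradient, so in general there is no formula for $\mu^V$.

Jin, Wang, Xu and Zhang \cite{JWXZ} argued that the Euler--Maruyama (EM) scheme may fail, or be slow, when the drift is singular. They proposed to remove $b_1$ by Zvonkin's transform, to discretize the new equation, and to transform back. For Lipschitz elliptic noise they obtained the Wasserstein-1 rate $\eta^{\gamma/2}$, for any $\gamma<1$, when $b_1$ is bounded and integrable, and $\eta^{1/2}|\log\eta|$ when $b_1$ is bounded and H\"older continuous. Their scheme requires the solution of a $d$-dimensional PDE. This raises the question of what that work buys. How singular must the drift be for the direct scheme to fail, what does it compute when it fails, and how accurate can it be made?

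For bounded drifts the direct scheme does not fail: see Bencheikh and Jourdain \cite{BJ} for measurable drifts in finite time, and Li, Wang and Xu \cite{LWX} for H\"older drifts in long time. A distributional drift has to be mollified first. Strong rates for the mollified scheme in dimension one are proved in \cite{DGI,CIP}, and weak rates for stable noise in \cite{FIM,HW,JM}. These are upper bounds in finite time, and for a general drift they need regularity above $-1/2$. In particular, Fitoussi, Issoglio and Menozzi \cite{FIM} mollify at the scale of one noise increment. The Brownian analogue of their rate is $\eta^{\alpha-1/2}$, which degenerates at $\alpha=1/2$. Rough potentials have also been studied for Metropolis algorithms \cite{PS,VK}, where the target is preserved exactly and the issue is the speed of mixing. We know of no earlier sharp bound for the EM bias of \eqref{e:SDE}, nor of a description of the ways in which the scheme can fail.

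We answer the three questions for \eqref{e:SDE}, for every $\alpha\in(0,1)$ and every dimension, when $V$ has compact support. If $V$ is mollified at scale $r\ge\sqrt\eta$, the worst error over a H\"older ball is of the exact order
\[
\min\{1,\ r^{2\alpha}+\eta^2r^{3\alpha-5}\}
\]
(Theorem \ref{thm:rate}). The optimal rate is therefore $\eta^{4\alpha/(5-\alpha)}$, attained at a scale much larger than $\sqrt\eta$. For comparison, the exponent in \cite{JWXZ} is half the H\"older exponent of the transformed coefficients, which would be $\alpha/2$ here. At the natural scale $r=\sqrt\eta$, on the other hand, the direct scheme does fail. This happens at $\alpha=1/3$ rather than $1/2$, and below $1/3$ a single potential can have all probability measures on a ball as limit points (Theorem \ref{thm:third}). For a one-dimensional fractional Brownian potential and a bounded confining $b_2$, random cancellations lower the threshold to $1/6$, and we identify the limit for every Hurst index (Theorem \ref{thm:fbm}). Our noise is additive and our singular drift is a gradient, so these theorems do not contain those of \cite{JWXZ}.

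Let us describe the proofs. As in \cite{MST,FSX,JWXZ}, we test the stationary chain against the solution of a Poisson equation. Each term of the resulting expansion is too large, and two cancellations are needed. The term of first order in $\eta$ is a weighted divergence. This reflects the fact, known for smooth potentials since \cite{Bat}, that the first-order bias only modifies the potential locally. The part of the remainder which is quadratic in $V$ is a divergence too, by symmetry. A second Poisson equation disposes of both. What is left is of second order in $\eta$ and cubic in $V$, and it is really there: the chain is not reversible, so an asymmetric oscillating potential drives a current, as in a Brownian ratchet \cite{Rei}. We compute the leading term of this current in closed form and transfer it to $\R^d$ by a perturbed test function, as in periodic homogenization \cite{PavS}. The exponent $1/3$ arises from a cubic flux, as in Onsager's conjecture \cite{CET,Ise}. The exponent $1/6$ and the independent Brownian motion in Theorem \ref{thm:fbm} have the same origin as in the theory of symmetric Riemann sums of fractional Brownian motion \cite{GNRV,NRS}. We use no results from these two theories.

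Zvonkin's transform \cite{Zvo} was applied to ergodicity in \cite{XZ} and to distributional drifts in \cite{FIR}. Here it serves only to give a meaning to \eqref{e:SDE}.

Section \ref{sec:main} states the results. Section \ref{sec:erg} collects the facts about ergodicity and the Poisson equation, and Section \ref{sec:proof} proves Theorems \ref{thm:rate} and \ref{thm:third}. The two propositions on which these proofs rest are proved in Sections \ref{sec:poisson} and \ref{sec:cell}. Section \ref{sec:fbm} treats the fractional Brownian potential.

\medskip
We use the following notation. $B_R(x)$ is the open ball, $B_R=B_R(0)$, $[f]_\alpha$ is the H\"older seminorm on $\R^d$, and $|f|_{k,\alpha;D}$ is the $\C^{k,\alpha}$ norm on $D$. We write $\nu(f)=\int f\,\dif\nu$ and
\[
d_W(\nu,\nu')=\sup\{\nu(g)-\nu'(g):\ g(0)=0,\ |\nabla g|\le1\}.
\]
In this supremum $g$ may be taken smooth with bounded derivatives. Positive constants $c,C$ may change from line to line. Unless stated otherwise they depend only on $d$, $\alpha$, $b_2$, the mollifier and a bound $K$ for $[V]_\alpha$. We write $A\asymp A'$ if $cA\le A'\le CA$.

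For a function $u$ on $\R^d$, $u=O(A)$ means $|u(x)|\le CA(1+|x|)^C$, and $u=O_r(A)$ means $\nabla^ku=O(Ar^{-k})$ for every $k\ge0$, with constants depending on $k$. Both bounds are multiplicative. They are preserved by convolution with $t^{-d}\mathsf k(\cdot/t)$, $t\le1$, when $\mathsf k$ is a fixed integrable kernel with finite absolute moments of all orders.

\section{Main results}\label{sec:main}

Let $\V_\alpha$ be the Banach space of $\alpha$-H\"older functions on $\R^d$ which vanish outside $B_1$, with norm $[\cdot]_\alpha$. Let $\V^0_\alpha$ be the closure of $\C_c^\infty(B_1)$ in $\V_\alpha$. The radius $1$ is only a normalization.

\begin{assumption}\label{ass}
{\bf(A1)} $V\in\V_\alpha$ for some $\alpha\in(0,1)$.

{\bf(A2)} $b_2$ is smooth, its derivatives of each order $k\ge1$ are bounded, and $x\cdot b_2(x)\le-\theta_1|x|^2+\theta_2$ for some $\theta_1,\theta_2>0$.
\end{assumption}

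Fix an even probability density $\varphi\in\C_c^\infty(B_{1/2})$. For $0<r\le1$ put $\varphi_r=r^{-d}\varphi(\cdot/r)$ and $V_r=\varphi_r*V$. Then $V_r$ is supported in $B_{3/2}$, $[V_r]_\alpha\le[V]_\alpha$ and $\nabla V_r=O_r(r^{\alpha-1})$.

\subsection{Zvonkin's transform}
The generator of \eqref{e:SDE} has the divergence form
\[
L^Vf=e^V\Div(e^{-V}\nabla f)+b_2\cdot\nabla f .
\]
Accordingly, Zvonkin's transform $\Phi(x)=x+u(x)$ is defined by
\begin{equation}\label{e:zv}
\Div(e^{-V}\nabla\Phi^i)=\lambda e^{-V}u^i,\qquad 1\le i\le d .
\end{equation}

\begin{lemma}\label{lem:zv}
Let Assumption \ref{ass} hold and let $\lambda$ be large. Then \eqref{e:zv} has a unique weak solution $u\in\C_b^{1,\alpha}$, and $\|\nabla u\|_\infty\le1/2$. The SDE
\begin{equation}\label{e:Y}
\dif Y_t=(\lambda u+\nabla\Phi\,b_2)\circ\Phi^{-1}(Y_t)\,\dif t+\sqrt2\,\nabla\Phi\circ\Phi^{-1}(Y_t)\,\dif W_t
\end{equation}
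is weakly well posed and has a unique invariant probability measure $\widehat\mu$. The measure $\mu^V:=\widehat\mu\circ\Phi$ is the $d_W$-limit, as $r\to0$, of the ergodic measures of \eqref{e:SDE} with the smooth potentials $V_r$.
\end{lemma}

The proof is in Appendix \ref{app}. The solution of \eqref{e:SDE} is by definition $X=\Phi^{-1}(Y)$, and $\mu^V$ is its ergodic measure. For $F\in\C_c^\infty(B_1;\R^d)$ we write $\mu^{V,F}$ for the ergodic measure obtained when $b_2$ is replaced by $b_2+F$.

\subsection{EM scheme and main results}
With independent standard Gaussian vectors $\xi_k$, the scheme is
\begin{equation}\label{e:EM}
Z_{k+1}=Z_k+\eta\,(b_2-\nabla V_r)(Z_k)+\sqrt{2\eta}\,\xi_{k+1}.
\end{equation}
For small $\eta$ it has a unique invariant probability measure $\mu^V_{\eta,r}$ (Lemma \ref{lem:erg}). Given $K>0$, define
\[
\mathcal E(\eta,r)=\sup\{d_W(\mu^V,\mu^V_{\eta,r}):\ V\in\V_\alpha,\ [V]_\alpha\le K\}.
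\]

\begin{theorem}\label{thm:rate}
Let {\bf(A2)} hold, and let $d\ge1$, $\alpha\in(0,1)$ and $K>0$. There is $r_0>0$ such that
\begin{align}
\mathcal E(\eta,r)&\asymp\min\{1,\ r^{2\alpha}+\eta^2r^{3\alpha-5}\}&&\text{if }\sqrt\eta\le r\le r_0,\label{e:main}\\
\mathcal E(\eta,r)&\ge c\min\{1,\ \eta^{(3\alpha-1)/2}\}&&\text{if }r\le\sqrt\eta\le r_0.\label{e:main2}
\end{align}
Consequently, for small $\eta$,
\[
\inf_{0<r\le r_0}\mathcal E(\eta,r)\asymp\eta^{4\alpha/(5-\alpha)},
\]
and this order is attained at $r=\eta^{2/(5-\alpha)}$.
\end{theorem}

The next two theorems concern the scale $r=\sqrt\eta$. We write $\mu^V_\eta=\mu^V_{\eta,\sqrt\eta}$. All limits of measures are in $d_W$.

\begin{theorem}\label{thm:third}
Let {\bf(A2)} hold.

(i) If $\alpha>1/3$ and $V\in\V_\alpha$, then $d_W(\mu^V,\mu_\eta^V)\le C\eta^{(3\alpha-1)/2}$ for small $\eta$. This order is exact in the worst case over each ball $\{[V]_\alpha\le K\}$.

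(ii) For every $F\in\C_c^\infty(B_1;\R^d)$ there are $V\in\V_{1/3}$ and $\eta_n\to0$ such that $\mu^V_{\eta_n}\to\mu^{V,F}$. One can choose $F$ and $V$ so that $\mu^{V,F}\ne\mu^V$.

(iii) If $\alpha<1/3$, then for all $V$ in a dense $G_\delta$ subset of $\V_\alpha^0$, every probability measure on $\overline{B_1}$ is a limit point of $\mu_\eta^V$ as $\eta\to0$.
\end{theorem}

\begin{theorem}\label{thm:fbm}
Let $d=1$. Instead of {\bf(A2)}, assume that $b_2$ is bounded and Lipschitz and that $\limsup_{|x|\to\infty}b_2(x)\operatorname{sgn}x<0$. Let $V=\zeta B^H$, where $B^H$ is a two-sided fractional Brownian motion with Hurst index $H\in(0,1)$, and $\zeta$ is smooth, positive on $(-1,1)$ and zero elsewhere. Let $\mu^V$ be the probability measure with density proportional to $\exp(-V(x)+\int_0^xb_2)$. Put $\Gamma(x)=\int_{-1}^x\zeta^3\,\dif W'$, where $W'$ is a two-sided Brownian motion independent of $B^H$. Then, as $\eta\to0$:

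(i) If $H>1/6$, then $\mu^V_\eta\to\mu^V$ in probability.

(ii) If $H=1/6$, there is $c_*>0$, depending only on $\varphi$, such that $(V,\mu_\eta^V)$ converges in law to $\big(V,\ e^{c_*\Gamma}\mu^V/\mu^V(e^{c_*\Gamma})\big)$.

(iii) If $H<1/6$, then $(V,\mu_\eta^V)$ converges in law to $(V,\delta_{x^*})$, where $x^*\in(-1,1)$ is the almost surely unique maximizer of $\Gamma$.
\end{theorem}

\section{Ergodicity and the Poisson equation}\label{sec:erg}

Until the end of Section \ref{sec:cell} we assume {\bf(A2)}. For $U\in\C_c^\infty(B_2)$, let $\mu^U$ be the ergodic measure of the diffusion with drift $b=b_2-\nabla U$. Let $\nu_\eta^U$ be the invariant measure of its EM scheme with step $\eta$, so that $\mu^V_{\eta,r}=\nu_\eta^{V_r}$. The following lemma is proved in Appendix \ref{app}.

\begin{lemma}\label{lem:erg}
The measure $\mu^U$ exists and is unique, and each of its moments is bounded independently of $U$. There is $\eta_0>0$, depending only on $b_2$, such that $\nu^U_\eta$ exists and is unique for $\eta\le\eta_0$. Each of its moments is bounded by a constant which depends on $(\eta,U)$ only through an upper bound for $\eta\|\nabla U\|_\infty$. For fixed $\eta$, the map $U\mapsto\nu_\eta^U$ is continuous from the $\C^1$ norm to $d_W$.
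\end{lemma}

The next proposition is proved in Section \ref{sec:poisson}.

\begin{proposition}[Regularity]\label{pro:poi}
Let $U\in\C_c^\infty(B_2)$ with $[U]_\alpha\le K$.

(i) $\mu^U=e^{-U}h\,\dif x$, where $h\ge c$ on $B_3$ and $|h|_{1,\alpha;B_3}\le C$.

(ii) Let $g=O(1)$ be smooth, and let $S\in\C_c^\infty(B_2;\R^d)$ satisfy $[S]_\alpha\le C$. Then
\begin{equation}\label{e:poi}
L^Uf=g+e^U\Div S-\bar g,\qquad \bar g=\mu^U(g)-\int\nabla h\cdot S\,\dif x,
\end{equation}
has a smooth solution with $|f|_{1,\alpha;B_1(x)}\le C(1+|x|)^C$.

(iii) If moreover $\nabla U=O_r(r^{\alpha-1})$, $g=O_r(1)$ and $S=O_r(r^\alpha)$ for some $r\le1$, then $\nabla f=O_r(1)$ and $\nabla^2f=O_r(r^{\alpha-1})$.
\end{proposition}

\begin{lemma}\label{lem:stab}
If $U,U'\in\C_c^\infty(B_2)$ have H\"older seminorms at most $K$, then
\begin{equation}\label{e:stab}
d_W(\mu^U,\mu^{U'})\le C\|U-U'\|_\infty .
\end{equation}
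If in addition $U=\varphi_r*U'$, then $d_W(\mu^U,\mu^{U'})\le Cr^{2\alpha}$.
\end{lemma}

\begin{proof}
Take $g$ as in the definition of $d_W$ and let $f$ solve \eqref{e:poi} with $S=0$. Write $\mu^{U'}=e^{-U'}h'\,\dif x$. Since $\mu^{U'}(L^{U'}f)=0$, integration by parts gives
\begin{equation}\label{e:diff}
\mu^{U'}(L^Uf)=\int e^{-U'}h'\,\nabla(U'-U)\cdot\nabla f=\int(e^{U-U'}-1)\,\psi,\qquad\psi=\Div(h'e^{-U}\nabla f).
\end{equation}
The left side is $\mu^{U'}(g)-\mu^U(g)$. Moreover
\[
\psi=e^{-U}\big(\nabla h'\cdot\nabla f+h'(g-\bar g-b_2\cdot\nabla f)\big),
\]
so $|\psi|_{0,\alpha;B_3}\le C$. This proves \eqref{e:stab}. If $U=\varphi_r*U'$, then $e^{U-U'}-1=U-U'+O(r^{2\alpha})$. As $\varphi$ is even,
\[
\int(U-U')\psi=-\frac12\iint\varphi_r(z)\big(U'(x+z)-U'(x)\big)\big(\psi(x+z)-\psi(x)\big)\,\dif x\,\dif z,
\]
which is bounded by $Cr^{2\alpha}$.
\end{proof}

By Lemma \ref{lem:zv} and a passage to the limit, \eqref{e:stab} extends to potentials in $\V_\alpha$, and
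\begin{equation}\label{e:moll}
d_W(\mu^V,\mu^{V_r})\le Cr^{2\alpha}.
\end{equation}

\section{Proof of Theorems \ref{thm:rate} and \ref{thm:third}}\label{sec:proof}

\subsection{The stationary chain}
Let $m(t)=t/(e^t-1)$ and $M=m(-\eta\Delta)$. Thus $M$ is the convolution with an even Schwartz kernel of integral one, at scale $\sqrt\eta$. Write $m(t)=1-t/2+t^2\kappa(t)$, so that
\begin{equation}\label{e:M}
M-1=\tfrac\eta2\Delta+\eta^2\Delta^2T,\qquad T=\kappa(-\eta\Delta).
\end{equation}
The symbol $\kappa(|\omega|^2)$ is smooth and even, and its derivatives of order $n$ decay like $|\omega|^{-2-n}$. A dyadic decomposition shows that its kernel is integrable and has absolute moments of all orders.

Let $b=b_2-\nabla U$ and $\nu=\nu_\eta^U$. Define
\[
\A f(x)=\Delta f(x)+\frac{Mf(x+\eta b(x))-Mf(x)}{\eta}=\Delta f(x)+\int_0^1b(x)\cdot(M\nabla f)(x+t\eta b(x))\,\dif t .
\]

\begin{lemma}\label{lem:stat}
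If $f$ is smooth with polynomially bounded derivatives, then $\nu(\A f)=0$. In particular, if $b=O(G)$ with $\eta G\le C$, and $\nabla f=O(A)$, then
\begin{equation}\label{e:lap}
|\nu(\Delta f)|\le CGA .
\end{equation}
\end{lemma}

\begin{proof}
The transition operator of the chain is $Q\phi(x)=(e^{\eta\Delta}\phi)(x+\eta b(x))$. Take $\phi=Mf-\eta\Delta f$. Since $e^{-t}(m(t)+t)=m(t)$, we have $e^{\eta\Delta}\phi=Mf$, and hence $Q\phi-\phi=\eta\A f$. Now use stationarity and the moment bounds of Lemma \ref{lem:erg}.
\end{proof}

A dual form of this identity, written for densities, appears in the work of Xin and Zhang \cite{XinZ} on Moreau--Yosida sampling.

\subsection{The upper bound in Theorem \ref{thm:rate}}
Let $\sqrt\eta\le r\le r_0$ and $U=V_r$. Put
\[
G=r^{\alpha-1},\qquad \Lambda=\eta^2G^3r^{-2}=\eta^2r^{3\alpha-5},\qquad \mathcal R=\A-L^U .
\]
Then $1\le G\le1/r$, $b=O_r(G)$ and $\eta G^2\le r^{2\alpha}$. The moment bounds give $\mathcal E(\eta,r)\le C$. By \eqref{e:moll}, it remains to prove
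\begin{equation}\label{e:goal}
d_W(\mu^U,\nu)\le C(r^{1+\alpha}+\eta G^2+\Lambda).
\end{equation}
Call a function \emph{negligible} if its $\nu$-integral is bounded in absolute value by $C(\eta G^2+\Lambda)$.

Suppose that $\nabla^2f=O_r(G)$. By \eqref{e:M}, $(M-1)\nabla^2f=O(\eta Gr^{-2})$. The third-order Taylor remainder in $\A f$ is $O(\eta^2G^4/r)=O(\Lambda)$. Therefore
\begin{equation}\label{e:R}
\mathcal Rf=b\cdot(M-1)\nabla f+\tfrac\eta2\nabla^2f(b,b)+O(\Lambda).
\end{equation}
In particular we have the crude bound $\mathcal Rf=O(\eta G^2/r)$.

\emph{Step 1: if $S=O_r(\eta G^2)$ is compactly supported in $B_2$, then $e^U\Div S$ is negligible.}
Write $S=(\eta G/r)S'$. Then $S'=O_r(r^\alpha)$, and so $[S']_\alpha\le C$. Let $f$ solve \eqref{e:poi} with $g=0$ and with $S'$ in place of $S$. We have $|\bar g|\le Cr^\alpha$, and Lemma \ref{lem:stat} gives
\[
|\nu(e^U\Div S')|=|\bar g-\nu(\mathcal Rf)|\le C(r^\alpha+\eta G^2/r).
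\]
Multiplying by $\eta G/r$ proves the claim.

\emph{Step 2: reduction to two terms.}
Take $g$ as in the definition of $d_W$ and let $\tilde g=e^{r^2\Delta}g$. Both $\tilde g$ and $\nabla\tilde g$ are $O_r(1)$. Also $\tilde g-g=\Delta\phi$, where $\phi=\int_0^{r^2}e^{t\Delta}g\,\dif t$ and $|\nabla\phi|\le r^2$. By \eqref{e:lap} and the identity $\mu^U(\Delta\phi)=-\mu^U(b\cdot\nabla\phi)$, replacing $g$ by $\tilde g$ changes $\nu(g)-\mu^U(g)$ by at most $CGr^2=Cr^{1+\alpha}$.

Let $L^Uf=\tilde g-\mu^U(\tilde g)$. Then $\nu(\tilde g)-\mu^U(\tilde g)=-\nu(\mathcal Rf)$, so we must show that $\mathcal Rf$ is negligible. By Proposition \ref{pro:poi}, $\nabla f=O_r(1)$ and $\nabla^2f=O_r(G)$. With $q=\tilde g-\mu^U(\tilde g)-b_2\cdot\nabla f$, the equation reads
\begin{equation}\label{e:q}
\Delta f=\nabla U\cdot\nabla f+q,\qquad q=O_r(1),\quad\nabla q=O_r(G).
\end{equation}

We first remove $b_2$ from \eqref{e:R}. Its contribution to the second term is $O(\eta G^2)$. In the first term, $(M-1)\nabla f=\Delta w$ with $w=\frac\eta2\nabla f+\eta^2\Delta T\nabla f$. Here $w=O(\eta)$ and $\nabla w=O(\eta G)$. Hence $b_2\cdot\Delta w=\Delta(b_2\cdot w)+O(\eta G)$ is negligible by \eqref{e:lap}. Up to negligible terms, $\mathcal Rf={\rm I}+{\rm II}$, where
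\[
{\rm I}=\tfrac\eta2\big(\nabla^2f(\nabla U,\nabla U)-\nabla U\cdot\nabla\Delta f\big),\qquad
{\rm II}=-\eta^2\,\nabla U\cdot\nabla\Delta T(\Delta f).
\]

\emph{Step 3: the term ${\rm I}$.}
Insert \eqref{e:q}. The Hessian of $f$ cancels, and
\[
{\rm I}=-\tfrac\eta4\nabla|\nabla U|^2\cdot\nabla f-\tfrac\eta2\nabla U\cdot\nabla q
=-\tfrac\eta4e^U\Div\big(e^{-U}|\nabla U|^2\nabla f\big)+\tfrac\eta4|\nabla U|^2q-\tfrac\eta2\nabla U\cdot\nabla q .
\]
The first term on the right is negligible by Step 1, and the other two are $O(\eta G^2)$.

\emph{Step 4: the term ${\rm II}$.}
Insert \eqref{e:q} again. The contribution of $q$ is $O(\eta^2G^2r^{-2})=O(\eta G^2)$. By Leibniz's rule,
\[
\partial_i\Delta(\partial_jU\,\partial_jf)=\partial_jf\,\partial_i\Delta\partial_jU+O(G^2r^{-2}).
\]
Moving the factor $\partial_jf$ outside $T$ costs $O(\sqrt\eta\,G\cdot Gr^{-3})=O(G^2r^{-2})$. Thus, with $U_i=\partial_iU$,
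\begin{equation}\label{e:II}
{\rm II}=-\eta^2\sum_j\partial_jf\sum_iU_i\,\Delta T\partial_jU_i+O(\eta G^2+\Lambda).
\end{equation}
We claim that the inner sum equals $\Div\Sigma_j$ with $\Sigma_j=O_r(G^2r^{-2})$. Let $\mathsf k$ be the kernel of $T$. Since it is even, for any smooth $u,v$ with polynomially bounded derivatives,
\[
uTv-vTu=\Div\int\mathsf k(z)\,z\int_0^1u(\cdot+tz-z)\,v(\cdot+tz)\,\dif t\,\dif z .
\]
We apply this to the first bracket in
\[
u\Delta Tv-v\Delta Tu=[uT\Delta v-\Delta v\,Tu]+\Div(Tu\,\nabla v-v\nabla Tu),
\]
with $u=U_i$ and $v=\partial_jU_i$. It follows that $U_i\Delta T\partial_jU_i-\partial_jU_i\,\Delta TU_i$ is the divergence of a field which is $O_r(G^2r^{-2})$. So is the sum of the same two products, which equals $\partial_j(U_i\Delta TU_i)$. This proves the claim.

Let $\chi\in\C_c^\infty(B_2)$ equal $1$ on $B_{3/2}$. Since $\Div\Sigma_j$ vanishes outside $B_{3/2}$,
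\[
\eta^2\partial_jf\,\Div\Sigma_j=e^U\Div\big(\eta^2e^{-U}\chi\,\partial_jf\,\Sigma_j\big)+O(\Lambda).
\]
The field on the right is $O_r(\eta^2G^2r^{-2})$, hence $O_r(\eta G^2)$. By Step 1 and \eqref{e:II}, the term ${\rm II}$ is negligible. This proves \eqref{e:goal}.\qed

\subsection{The spurious drift}
For $s=(s_1,s_2)\in\mathbb C^2$ let $p_s(y)=\operatorname{Re}(s_1e^{iy}+s_2e^{2iy})$. The following proposition is proved in Section \ref{sec:cell}.

\begin{proposition}[Spurious drift]\label{pro:drift}
Let $U_0\in\C_c^\infty(B_2)$, $\sigma_j=(\sigma_{j1},\sigma_{j2})\in\C_c^\infty(B_2;\mathbb C^2)$ for $1\le j\le d$, and $f\in\C_c^\infty(\R^d)$. For $\sqrt\eta\le\ell\le a\le a_0$ put
\[
U(x)=U_0(x)+a\sum_{j=1}^dp_{\sigma_j(x)}(x_j/\ell),\qquad
\Lambda=\frac{\eta^2a^3}{\ell^5},\qquad
F_j=\frac{\operatorname{Im}(\sigma_{j2}\bar\sigma_{j1}^2)}{4\cosh(\eta/\ell^2)} .
\]
Then
\[
|\nu^U_\eta(L^{U_0}f+\Lambda F\cdot\nabla f)|\le C(a^2+a\Lambda).
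\]
The constants $a_0$ and $C$ depend only on $b_2$, $f$ and bounds for the derivatives of $U_0$ and $\sigma_j$.
\end{proposition}

Mollification preserves this class of potentials. Indeed, for $\sigma\in\C_c^\infty(B_1;\mathbb C)$ and $\omega\in\R^d$,
\begin{equation}\label{e:wave}
\varphi_r*(\sigma e^{i\omega\cdot x})=\sigma^re^{i\omega\cdot x},\qquad
\sigma^r=\int\varphi(z)e^{-ir\omega\cdot z}\sigma(\cdot-rz)\,\dif z=\widehat\varphi(r\omega)\sigma+O(r).
\end{equation}
The error is $O(r)$ in every $\C^n$ norm, uniformly in $\omega$. Here $\widehat\varphi(\omega)=\int\varphi(z)\cos(\omega\cdot z)\,\dif z$, which lies in $[\frac12,1]$ when $|\omega|\le2$.

\begin{corollary}\label{cor:drift}
Let $F\in\C_c^\infty(B_1;\R^d)$, $\ell=\max\{r,\sqrt\eta\}\le a$ and $\Lambda=\eta^2a^3\ell^{-5}$. There is $V^*\in\C_c^\infty(B_1)$ with $\|V^*\|_\infty\le C_Fa$ and $\|\nabla V^*\|_\infty\le C_Fa/\ell$ which has the following property. For all $V_0\in\C_c^\infty(B_1)$ and $f\in\C_c^\infty(\R^d)$, and for small $a$,
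\[
\big|\mu_{\eta,r}^{V_0+V^*}(L^{V_0}f+\Lambda F\cdot\nabla f)\big|\le C_{F,V_0,f}\,(a^2+a\Lambda).
\]
\end{corollary}

\begin{proof}
Let $\chi\in\C_c^\infty(B_1)$ equal $1$ on the support of $F$. Take $V^*=a\sum_jp_{\sigma_j(x)}(x_j/\ell)$ with
\[
\sigma_{j1}=\frac{\chi}{\widehat\varphi(re_j/\ell)},\qquad\sigma_{j2}=\frac{4i\cosh(\eta/\ell^2)\,F_j}{\widehat\varphi(2re_j/\ell)} .
\]
By \eqref{e:wave}, Proposition \ref{pro:drift} applies to $(V_0+V^*)_r$, and the field which appears there is $F+O(r)$. Also $\nabla(V_0)_r=\nabla V_0+O(r^2)$. Since $r\le a$, both errors are admissible.
\end{proof}

Note that $[V^*]_\alpha\le C_Fa\ell^{-\alpha}$, by interpolation.

\subsection{The lower bounds in Theorem \ref{thm:rate}}
Fix $f\in\C_c^\infty(B_1)$ equal to $|x|^2$ near the origin. Let $g=L^0f=\Delta f+b_2\cdot\nabla f$, which is Lipschitz. Let $V\in\C_c^\infty(B_1)$ with $[V]_\alpha\le K$, and write $\mu^V=e^{-V}h\,\dif x$. The computation \eqref{e:diff} gives
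\begin{equation}\label{e:muV}
\mu^V(g)=\int(e^{-V}-1)\Div(h\nabla f).
\end{equation}
We also use the elementary bound
\begin{equation}\label{e:osc}
\Big|\int\phi(x)e^{ix_j/\ell}\,\dif x\Big|\le\frac12\int|\phi(x+\pi\ell e_j)-\phi(x)|\,\dif x .
\end{equation}

\emph{The cubic term.}
Let $\ell=\max\{r,\sqrt\eta\}$ and $a=c_0\ell^\alpha$. Let $V$ be the potential $V^*$ of Corollary \ref{cor:drift} for $F=\nabla f$, with $c_0$ so small that $[V]_\alpha\le K$. Put $\nu=\mu^V_{\eta,r}$ and $D=d_W(\mu^V,\nu)$. By \eqref{e:muV}, \eqref{e:osc} and Proposition \ref{pro:poi}(i), $|\mu^V(g)|\le C\ell^{2\alpha}$. The corollary then gives
\[
CD\ge\mu^V(g)-\nu(g)\ge\Lambda\big(\nu(|\nabla f|^2)-Ca\big)-C\ell^{2\alpha}.
\]
By \eqref{e:stab}, $\nu(|\nabla f|^2)\ge\mu^0(|\nabla f|^2)-Ca-CD$, and $\mu^0(|\nabla f|^2)>0$. So either $D\ge c$ or the bracket is at least $c$. Thus
\[
\mathcal E(\eta,r)\ge\min\{c,\ c\,\eta^2\ell^{3\alpha-5}-C\ell^{2\alpha}\}.
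\]
For $\ell=\sqrt\eta$ this proves \eqref{e:main2}, because $3\alpha-1<2\alpha$. For $\ell=r$ it proves the lower bound in \eqref{e:main}, unless
\begin{equation}\label{e:regime}
\eta^2r^{3\alpha-5}\le C_1r^{2\alpha}
\end{equation}
for a certain constant $C_1$.

\emph{The quadratic term.}
Assume \eqref{e:regime}. We must show that $\mathcal E(\eta,r)\ge cr^{2\alpha}$. Fix a nonzero $\chi\in\C_c^\infty(B_1)$ and take
\[
V(x)=a\,\chi(x/\e)\cos(x_1/\ell),\qquad a=c_0\ell^\alpha,\qquad\ell=r/N .
\]
The constants $\e$ and $N\ge1$ will be chosen in this order. If $\ell\le\e$, then $[V]_\alpha\le K$ for a value of $c_0$ which depends on neither of them.

For small $\e$ we have $\Div(h\nabla f)=2dh+2x\cdot\nabla h\ge c$ on $B_\e$. Also $e^{-V}-1\ge-V+V^2/4$ for small $a$. We estimate the linear term in \eqref{e:muV} by \eqref{e:osc}. The only factor there which is not uniformly Lipschitz is $\nabla h$, and it is multiplied by $x$. Hence, for $\ell$ small compared with $\e$,
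\[
\mu^V(g)\ge ca^2\e^d-Ca\ell^\alpha\e^{d+1}-C_\e a\ell .
\]
Fix $\e$ so small that $\mu^V(g)\ge c_1a^2$ for all small $\ell$, where $c_1>0$.

Given $\tau\in(0,1)$, choose $N$ with $|\widehat\varphi(Ne_1)|\le\tau$. Let $r$ be small, depending on $\tau$. By \eqref{e:wave}, $V_r$ is a potential as in Proposition \ref{pro:drift}, with amplitude $\tau a$, with $U_0=0$ and $F=0$, and with $\sigma_{11}$ bounded in each $\C^n$ independently of $\tau$. By \eqref{e:regime}, $\eta/r^2\to0$ as $r\to0$, so $\sqrt\eta\le\ell\le\tau a$. The proposition and \eqref{e:regime} give
\[
|\mu^V_{\eta,r}(g)|\le C\tau^2a^2+C_Na^3 .
\]
We choose $\tau$ and then $r_0$ so that this is at most $c_1a^2/2$. Then $\mathcal E(\eta,r)\ge ca^2\asymp r^{2\alpha}$, and \eqref{e:main} is proved.

Finally, the two powers in \eqref{e:main} are equal at $r=\eta^{2/(5-\alpha)}\ge\sqrt\eta$. Scales $r\le\sqrt\eta$ do no better, by \eqref{e:main2} and the inequality $(3\alpha-1)/2<4\alpha/(5-\alpha)$.\qed

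\subsection{Proof of Theorem \ref{thm:third}}
Part (i) is \eqref{e:main} with $r=\sqrt\eta$. For the other parts take $\ell=r=\sqrt\eta$ and $a=\ell^{1/3}$ in Corollary \ref{cor:drift}, so that $\Lambda=1$. Denote the resulting potential by $V^{F,\eta}$. It satisfies
\begin{equation}\label{e:lac}
\|V^{F,\eta}\|_\infty\le C_F\ell^{1/3},\qquad\|\nabla V^{F,\eta}\|_\infty\le C_F\ell^{-2/3}.
\end{equation}
For every $V_0\in\C_c^\infty(B_1)$,
\begin{equation}\label{e:limF}
\mu_\eta^{V_0+V^{F,\eta}}\to\mu^{V_0,F}\qquad\text{as }\eta\to0 .
\end{equation}
Indeed, these measures have bounded second moments. By the corollary, each limit point annihilates $L^{V_0}f+F\cdot\nabla f$ for all $f\in\C_c^\infty$. It is therefore invariant, by Echeverr\'ia's theorem \cite[Theorem 4.9.17]{EK}.

(ii) Let $V^{(n)}=\sum_{k\le n}V^{F,\eta_k}$ and $V=\lim V^{(n)}$, where $\eta_{k+1}\le\eta_k/4$. By \eqref{e:lac},
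\[
|V(x)-V(x')|\le C_F\sum_k\min\{\ell_k^{1/3},\ \ell_k^{-2/3}|x-x'|\}\le C_F|x-x'|^{1/3},
\]
and the same holds for each $V^{(n)}$. We choose the steps inductively. By \eqref{e:limF}, we can take $\eta_n$ so small that $\mu_{\eta_n}^{V^{(n)}}$ is within $1/n$ of $\mu^{V^{(n-1)},F}$. By the continuity in Lemma \ref{lem:erg}, we can require all later steps to be so small that $\mu_{\eta_n}^V$ is within $1/n$ of $\mu_{\eta_n}^{V^{(n)}}$. Finally $\mu^{V^{(n-1)},F}\to\mu^{V,F}$, by \eqref{e:stab} for the drift $b_2+F$. Thus $\mu_{\eta_n}^V\to\mu^{V,F}$.

If $\mu^{0,F}\ne\mu^0$ and $\eta_1$ is small, then $\mu^{V,F}\ne\mu^V$, again by \eqref{e:stab}. Such fields $F$ are constructed in the next paragraph.

(iii) Let $V_0\in\C_c^\infty(B_1)$ and $b_0=b_2-\nabla V_0$, and let $\rho_0>0$ be the density of $\mu^{V_0}$. For a probability density $\pi_0\in\C_c^\infty(B_1)$ and $t>0$, put
\[
\rho=\rho_0+t\pi_0,\qquad F=t(\nabla\pi_0-b_0\pi_0)/\rho\ \in\ \C_c^\infty(B_1;\R^d).
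\]
Then $(b_0+F)\rho-\nabla\rho=b_0\rho_0-\nabla\rho_0$ is divergence free. Hence $\mu^{V_0,F}$ has the density $\rho/(1+t)$. Letting $t\to\infty$, we see that every probability measure $\pi$ on $\overline{B_1}$ is a limit of measures $\mu^{V_0,F}$.

For such a $\pi$ and $n\ge1/\eta_0$, let
\[
\mathcal O_{\pi,n}=\{V\in\V^0_\alpha:\ d_W(\mu_\eta^V,\pi)<1/n\ \text{ for some }\eta<1/n\}.
\]
This set is open by Lemma \ref{lem:erg}. It is dense by \eqref{e:limF}, since $[V^{F,\eta}]_\alpha\le C_F\ell^{1/3-\alpha}\to0$. Intersect these sets over all $n$ and over a countable dense family of measures $\pi$, and apply Baire's theorem.\qed

\section{Proof of Proposition \ref{pro:poi}}\label{sec:poisson}

We use three results of \cite{GT} on equations in divergence form: the bound for the Dirichlet problem (Theorem 8.16), the Harnack inequality (Theorem 8.20), and the interior $\C^{1,\alpha}$ estimate (Theorem 8.32). Their constants depend on $U$ only through $K$.

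(i) The function $h$ is smooth and positive, and solves $\Div(e^{-U}(\nabla h-hb_2))=0$. By the moment bounds, $\frac12\le\mu^U(B_R)\le1$ for some fixed $R\ge4$. The Harnack inequality gives $c\le h\le C$ on $B_R$. The $\C^{1,\alpha}$ estimate gives the remaining bound.

(ii) Let $|g|\le C(1+|x|)^n$ with $n\ge2$. By (i), $|\bar g|\le C$. The right side of \eqref{e:poi} has $\mu^U$-mean zero. Integrating the semigroup in time, as in \cite[Lemma 4.1]{JWXZ}, gives a solution $f$ which grows at most like $|x|^n$. It is smooth by elliptic regularity. We need a bound on $f$ which is uniform in $U$ and $S$.

Let $\Psi=|x|^{n+2}$. By {\bf(A2)} there is a fixed $R\ge2$ such that $L^U\Psi\le-|g-\bar g|$ outside $B_R$. There the functions $\pm f-\Psi$ are subsolutions which tend to $-\infty$. The maximum principle gives
\begin{equation}\label{e:bar}
\inf_{B_R}f-\Psi\le f\le\sup_{B_R}f+\Psi\quad\text{on }\R^d .
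\end{equation}
In particular $\osc_{B_{5R}}f\le\osc_{B_R}f+C$.

On $B_{5R}$ write $f=f_1+f_2$, where $L^Uf_1=0$ and $f_2=0$ on the boundary. Since
\[
\Div(e^{-U}\nabla f_2)+e^{-U}b_2\cdot\nabla f_2=e^{-U}(g-\bar g)+\Div S,
\]
we have $|f_2|\le C$. The Harnack inequality for $\sup f_1-f_1$ and $f_1-\inf f_1$ gives $\osc_{B_R}f_1\le\vartheta\osc_{B_{5R}}f_1$ with a fixed $\vartheta<1$. Combining these estimates,
\[
\osc_{B_R}f\le\vartheta\osc_{B_R}f+C .
\]
So the oscillation is bounded. We normalize $f(0)=0$, and \eqref{e:bar} gives $f=O(1)$.

Following \cite{Gur,JWXZ}, we now work on balls of radius $1/(1+|x|)$ around $x$, on which the rescaled drift $b_2$ is bounded. The $\C^{1,\alpha}$ estimate on these balls proves (ii).

(iii) Fix $x_0$, and let $\tilde f$ be $f$ minus its first-order Taylor polynomial at $x_0$. On $B_r(x_0)$ we have $\tilde f=O(r^{1+\alpha})$ by (ii), and
\[
\Delta\tilde f+b\cdot\nabla\tilde f=g-\bar g+e^U\Div S-b\cdot\nabla f(x_0)=O_r(r^{\alpha-1}).
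\]
Put $t=r/(1+|x_0|)$. The rescaled drift $t\,b(x_0+t\,\cdot)$ is bounded in every $\C^k(B_1)$. The interior Schauder estimates therefore give $\nabla^k\tilde f(x_0)=O(t^{-k}r^{1+\alpha})=O(r^{1+\alpha-k})$. For $k\ge2$ this says that $\nabla^2f=O_r(r^{\alpha-1})$. Together with (ii), it implies $\nabla f=O_r(1)$.\qed

\section{Proof of Proposition \ref{pro:drift}}\label{sec:cell}

We begin with a cell problem on $\mathbb T=\R/2\pi\mathbb Z$. Write $\langle w\rangle$ for the mean of $w$, and $\partial^{-1}w$ for the mean-zero primitive of $w-\langle w\rangle$. For $\delta\in[0,1]$ and $p=p_s$, let $M_\delta=m(-\delta\partial_y^2)$ and
\[
\B w(y)=-p'(y)\int_0^1(M_\delta w)(y-t\delta p'(y))\,\dif t .
\]

\begin{lemma}\label{lem:cell}
There is $s_0>0$ such that, for $|s|\le s_0$ and $\delta\in[0,1]$, the problem
\begin{equation}\label{e:cell}
w'+\B w=v,\qquad\langle w\rangle=1,\qquad v\in\R,
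\end{equation}
has a solution $(w,v)$ which is smooth in $(y,s,\delta)$. Uniformly in $\delta$, $w=1+p_s+O(|s|^2)$ and
\begin{equation}\label{e:v}
v=\delta^2\Big(\frac{\operatorname{Im}(s_2\bar s_1^2)}{4\cosh\delta}+O(|s|^4)\Big).
\end{equation}
\end{lemma}

\begin{proof}
The problem is equivalent to $(1+\partial^{-1}\B)w=1$ and $v=\langle\B w\rangle$. The norm of $\B$ on $\C(\mathbb T)$ is at most $C|s|$, so $1+\partial^{-1}\B$ is invertible for small $s$. Since $\partial^{-1}$ gains one derivative, the inverse is bounded on each $\C^n(\mathbb T)$, by induction on $n$. The derivatives of $\B$ of order $k$ in $(s,\delta)$ map $\C^{n+2k}$ boundedly into $\C^n$. The resolvent identity now shows that $w$ and $v$ are smooth.

\emph{Expansion in $\delta$.}
At $\delta=0$ we have $\B w=-p'w$, so $v=0$ and $w=e^p/\langle e^p\rangle$. Since $\langle e^{-p}(w'-p'w)\rangle=0$ for every periodic $w$,
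\[
v\,\langle e^{-p}\rangle=\langle e^{-p}(\B w+p'w)\rangle .
\]
At $\delta=0$ we also have $(\partial_\delta\B)e^p=\frac12\big(p'^2(e^p)'-p'(e^p)''\big)=-\frac12p'p''e^p$. As $\langle p'p''\rangle=0$, it follows that $\partial_\delta v=0$ there. Hence $v/\delta^2$ is smooth in $(s,\delta)$. It remains to compute the Taylor polynomial of $v$ in $s$ up to degree three.

\emph{Expansion in $s$.}
Denote the homogeneous terms of degree $k$ by $w_k$ and $v_k$. As $w=1+O(|s|)$ in each $\C^n$,
\[
\B w=-p'M_\delta w+\tfrac\delta2p'^2M_\delta w'+O(|s|^4).
\]
Degree one gives $v_1=0$ and $w_1=p$. Degree two gives $v_2=-\langle p'M_\delta p\rangle=0$ and $w_2'=p'M_\delta p$. Degree three gives
\[
v_3=-\langle p'M_\delta w_2\rangle+\tfrac\delta2\langle p'^2M_\delta p'\rangle
=\langle p'(M_\delta p)^2\rangle+\tfrac\delta2\langle p'^2M_\delta p'\rangle .
\]
A translation in $y$ changes neither $v_3$ nor $s_2\bar s_1^2$, so we may take $s_1$ real. Only terms which are quadratic in the first harmonic and linear in the second can have nonzero mean. The component $\cos2y$ gives an odd integrand. So it suffices to treat $p=\cos y+\sin2y$, for which $\operatorname{Im}(s_2\bar s_1^2)=-1$. With $m_1=m(\delta)$ and $m_2=m(4\delta)$,
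\[
\langle p'(M_\delta p)^2\rangle=\tfrac12m_1(m_1-m_2),\qquad\langle p'^2M_\delta p'\rangle=-m_1-\tfrac12m_2 .
\]
Put $z=e^\delta$. Then
\[
v_3=\frac{\delta^2}2\Big(\frac1{(z-1)^2}-\frac4{(z-1)(z^4-1)}-\frac1{z-1}-\frac2{z^4-1}\Big)
=-\frac{\delta^2}2\,\frac z{z^2+1}=-\frac{\delta^2}{4\cosh\delta}.
\]
This proves \eqref{e:v}.
\end{proof}

\begin{proof}[Proof of Proposition \ref{pro:drift}]
Let $\delta=\eta/\ell^2$, $y_j=x_j/\ell$ and $\nu=\nu_\eta^U$. Note that $\eta\le\ell^2\le a\ell\le a^2$ and $b=O(a/\ell)$.

Call a function \emph{oscillating} if, up to $O(a^2)$, it is a sum of a bounded number of terms $\phi(x,y_j)$ with the following properties: $\phi$ is smooth and compactly supported in $x$, it is periodic with mean zero in $y$, and it is $O(a)$ together with all its derivatives. For such a term put $\Theta(x)=\ell^2(\partial_y^{-2}\phi)(x,y_j)$. Then $\Delta\Theta=\phi(x,y_j)+O(a\ell)$ and $\nabla\Theta=O(a\ell)$. By \eqref{e:lap}, the $\nu$-integral of an oscillating function is $O(a^2)$.

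Let $p^j,w^j,v^j,\B^j$ be the objects of Lemma \ref{lem:cell} at $s=a\sigma_j(x)$. Define
\[
\psi_j(x,y)=\partial_jf(x)\,(\partial^{-1}w^j)(y),\qquad f^\ell(x)=f(x)+\ell\sum_j\psi_j(x,y_j).
\]
Each $\psi_j$ has mean zero in $y$, and is $O(a)$ together with all its derivatives. Therefore
\begin{equation}\label{e:ts1}
\Delta f^\ell=\Delta f+\ell^{-1}\sum_j\partial_jf\,(w^j)'(y_j)+\text{oscillating}.
\end{equation}
Next, $\partial_jf^\ell=\partial_jf+\partial_y\psi_j(x,y_j)+O(a\ell)$. We have $M\partial_jf=\partial_jf+O(\eta)$, and $M$ acts as $M_\delta$ on functions of $y_j$. Freezing the first argument of $\psi_j$ inside $M$ costs $O(a\sqrt\eta)$. Thus
\[
M\partial_jf^\ell=\partial_jf+(M_\delta\partial_y\psi_j)(x,y_j)+O(a\ell).
\]
The $j$th component of the drift is
\[
b^j=-\ell^{-1}(p^j)'(y_j)+\tilde b^j,\qquad\tilde b=b_2-\nabla U_0+\text{oscillating}.
\]
The displacement $x\mapsto x+t\eta b(x)$ moves $x$ by $O(a\ell)$, and moves $y_j$ by $-t\delta(p^j)'(y_j)+O(\ell)$. It follows that
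\[
(M\partial_jf^\ell)(x+t\eta b(x))=\partial_jf(x)\,(M_\delta w^j)\big(y_j-t\delta(p^j)'(y_j)\big)+O(a\ell).
\]
The last factor of the main term equals $1+M_\delta p^j(y_j)+O(a^2)$. We multiply by $b^j=O(a/\ell)$, integrate in $t$ and sum over $j$. This gives
\[
(\A-\Delta)f^\ell=\ell^{-1}\sum_j\partial_jf\,(\B^jw^j)(y_j)+(b_2-\nabla U_0)\cdot\nabla f+\text{oscillating}.
\]
Adding \eqref{e:ts1} and using \eqref{e:cell}, we obtain
\[
\A f^\ell=L^{U_0}f+\ell^{-1}\sum_jv^j\partial_jf+\text{oscillating}.
\]
By \eqref{e:v}, $\ell^{-1}v^j=\Lambda(F_j+O(a))$. Since $\nu(\A f^\ell)=0$, the proof is complete.
\end{proof}

\section{Proof of Theorem \ref{thm:fbm}}\label{sec:fbm}

In this section $O(\cdot)$ carries no polynomial weight. Put $\ell=\sqrt\eta$. In the variable $y=x/\ell$ the scheme has step one and drift
\[
\beta(y)=\ell\,(b_2-V_\ell')(\ell y).
\]
Let $n\ge2$ be the smallest integer with $(n+1)H>1$, and choose $\alpha<H$ with $(n+1)\alpha>1$. Almost surely $V\in\V_\alpha$, so $\|\beta\|_\infty=O(\ell^\alpha)$ with a random constant.

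\emph{Step 1: an equation for the logarithmic derivative.}
Let $\mathsf m$ be the kernel of $m(-\partial_y^2)$. Its symbol is analytic and rapidly decreasing in the strip $|\operatorname{Im}\omega|<\sqrt\pi$. Hence $\mathsf m$ and each of its derivatives are $O(e^{-|y|})$. Consider the equation
\begin{equation}\label{e:fix}
u(y)=\int_\R\int_0^1\mathsf m(y-z-t\beta(z))\,\beta(z)\exp\Big(\int_y^zu\Big)\,\dif t\,\dif z .
\end{equation}
The right side is a smooth function of $(\beta,u)$ near the origin of $\C_b\times\C_b$, and it vanishes when $\beta=0$. By the implicit function theorem there is a unique small solution $u=u[\beta]$, and
\begin{equation}\label{e:tay}
u[\beta]=\sum_{k=1}^nu_k[\beta]+O(\|\beta\|_\infty^{n+1}),
\end{equation}
where $u_k$ is homogeneous of degree $k$. Expanding \eqref{e:fix}, we find
\[
u_k(y)=\sum\frac{(-1)^i}{(i+1)!\,j!}\int\mathsf m^{(i)}(y-z)\,\beta(z)^{i+1}\prod_{l=1}^j\Big(\int_y^zu_{k_l}\Big)\,\dif z .
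\]
The sum is over $i,j\ge0$ and $k_l\ge1$ with $i+1+k_1+\dots+k_j=k$. So $u_1=\mathsf m*\beta$ and, by induction,
\[
u_k[\beta](y)=\int_{\R^k}\beta(y+z_1)\cdots\beta(y+z_k)\,\mathsf k_k(\dif z),
\]
where $\mathsf k_k$ is a symmetric finite signed measure with absolute moments of all orders. Let $\check\beta(y)=-\beta(-y)$. By uniqueness in \eqref{e:fix},
\begin{equation}\label{e:refl}
u_k[\check\beta](y)=-u_k[\beta](-y).
\end{equation}

For our $\beta$ the remainder in \eqref{e:tay} is $o(\ell)$. If $|\ell y|\ge3$, then $\beta=\ell b_2(\ell\,\cdot)$ within distance $1/\ell$ of $y$. Hence
\begin{equation}\label{e:tail}
u(y)=\ell\,b_2(\ell y)+o(\ell)\qquad\text{uniformly for }|\ell y|\ge3 .
\end{equation}
Thus $\rho=\exp(\int_0^yu)$ is integrable for small $\ell$. Multiply \eqref{e:fix} by $\rho(y)f'(y)$ and integrate. This gives $\int\rho\,\A f=0$ for every Schwartz function $f$, where $\A$ is the operator of Lemma \ref{lem:stat} with step one and drift $\beta$. The map $f\mapsto\mathsf m*f-f''$ is a bijection of the Schwartz space. By the proof of Lemma \ref{lem:stat}, $\rho$ is invariant. The transition density is positive, so the invariant probability measure is unique. Therefore the density of $\mu^V_\eta$ is $\rho_\eta(x)\propto\rho(x/\ell)$. By \eqref{e:tail}, it decays at a fixed exponential rate outside a fixed interval.

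\emph{Step 2: expansion of the density.}
Locally uniformly in $x$,
\[
\int_{-1/\ell}^{x/\ell}u_1\to\int_{-1}^xb_2-V(x).
\]
By \eqref{e:refl},
\[
u_2(y)=\frac12\int\big(\beta(y+z_1)\beta(y+z_2)-\beta(y-z_1)\beta(y-z_2)\big)\,\mathsf k_2(\dif z).
\]
The two products are translates of each other by $z_1+z_2$. So the integral of $u_2$ over any interval is $O(\|\beta\|_\infty^2)$.

For the higher terms, define
\[
\gamma(y)=-\ell^{-H}\int\varphi'(y-z)B^H(\ell z)\,\dif z .
\]
This is a centred stationary Gaussian process whose law does not depend on $\ell$. Its covariance is
\[
\varrho(y)=\tfrac12(\varphi*\varphi*|\cdot|^{2H})''(y)=\int e^{i\omega y}\mathsf s(\omega)\,\dif\omega,\qquad\mathsf s(\omega)=c_H|\omega|^{1-2H}\widehat\varphi(\omega)^2 .
\]
Since $\zeta$ is Lipschitz,
\[
|\beta(y+z)-\ell^H\zeta(\ell y)\gamma(y+z)|\le C\ell\Big(1+\sup_{[-2,2]}|B^H|+|z||\gamma(y+z)|\Big).
\]
For $k\ge3$ it follows that $\E\big|u_k[\beta](y)-\ell^{kH}\zeta(\ell y)^ku_k[\gamma](y)\big|=o(\ell)$, uniformly in $y$. Altogether, locally uniformly in $x$ and in probability,
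\begin{equation}\label{e:log}
\log\frac{\rho_\eta(x)}{\rho_\eta(-1)}=\int_{-1}^xb_2-V(x)+\sum_{k=3}^n\ell^{kH-1/2}\,\Gamma_k^\ell(x)+o(1),
\end{equation}
where
\[
\Gamma_k^\ell(x)=\ell^{1/2}\int_{-1/\ell}^{x/\ell}\zeta(\ell y)^k\,u_k[\gamma](y)\,\dif y .
\]
If $H>1/3$, the sum is empty. From now on let $H\le1/3$. Then $\varrho(y)=O(|y|^{2H-2})$ is integrable, and $\int\varrho=2\pi\mathsf s(0)=0$.

\emph{Step 3: tightness.}
The process $u_k[\gamma]$ is stationary. It is centred by \eqref{e:refl}, because $\check\gamma$ and $\gamma$ have the same law. By Wick's formula, every term of its covariance at lag $y$ contains a factor $\varrho(y+z_i-z_j')$. So this covariance is integrable, and
\[
\E|\Gamma_k^\ell(x)-\Gamma_k^\ell(x')|^2\le C|x-x'| .
\]
By hypercontractivity on a finite sum of Wiener chaoses, the fourth moment is at most $C|x-x'|^2$. Hence $(\Gamma_k^\ell)_\ell$ is tight in the uniform norm; note that $\Gamma_k^\ell$ is constant on each side of $[-1,1]$. If $H>1/6$, the sum in \eqref{e:log} tends to zero. Together with \eqref{e:tail}, this proves (i).

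\emph{Step 4: the cubic term.}
The process $u_3[\gamma]$ has components in the first and third chaoses. The first is the convolution of $\gamma$ with a finite measure, so its covariance has integral zero. Its contribution to $\Gamma_3^\ell(x)$ therefore tends to zero in $L^2$. The covariance of the third-chaos component has the integral
\[
c_*^2=12\pi\int_{\R^2}|\widehat{\mathsf k}_3(\omega_1,\omega_2,-\omega_1-\omega_2)|^2\,\mathsf s(\omega_1)\mathsf s(\omega_2)\mathsf s(\omega_1+\omega_2)\,\dif\omega_1\dif\omega_2 .
\]
So the covariance function of its contribution to $\Gamma_3^\ell$ tends to $c_*^2\int_{-1}^{x\wedge x'}\zeta^6$. The fourth cumulant of this contribution is a sum over connected pairings. In each of them we integrate the factors $\varrho$ along a spanning tree and bound the other factors by constants. The result is $O(\ell^2\cdot\ell^{-1})$.

We apply the theorems of Nualart--Peccati and Peccati--Tudor \cite[Theorems 5.2.7 and 6.2.3]{NP}. They state that a vector whose components lie in fixed chaoses is asymptotically Gaussian if its covariance converges and the fourth cumulant of each component tends to zero. The values of $V$ lie in the first chaos, which is orthogonal to the third. With Step 3, we conclude that
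\begin{equation}\label{e:clt}
(V,\Gamma_3^\ell)\to(V,c_*\Gamma)\quad\text{in law.}
\end{equation}

\emph{Step 5: $c_*>0$.}
Since $\widehat\varphi$ is analytic, $\mathsf s>0$ almost everywhere. As $\widehat{\mathsf k}_3$ is continuous, it suffices to show that it does not vanish identically on the plane $\omega_1+\omega_2+\omega_3=0$. If it did, $u_3[\beta]$ would have mean zero for every trigonometric polynomial $\beta$.

Take $\beta=-p_s'$ with $s$ small. By uniqueness $u[\beta]$ is periodic. Let $\bar u$ be its mean, and write $\exp(\int_0^yu)=e^{\bar uy}\tilde\rho(y)$, where $\tilde\rho=1+O(|s|)$ is periodic. Let $\B$, $w$ and $v$ be as in Lemma \ref{lem:cell} with $\delta=1$. Equation \eqref{e:fix} becomes
\[
\tilde\rho'+\bar u\tilde\rho=\B^*\tilde\rho+O(|s||\bar u|),
\]
where $\B^*$ is the adjoint of $\B$ on $\mathbb T$. Pairing with $w$ and using \eqref{e:cell} gives $\bar u=v\,(1+O(|s|))$. By \eqref{e:v}, the mean of $u_3[-p_s']$ is $\operatorname{Im}(s_2\bar s_1^2)/(4\cosh1)$. This is not identically zero, so $c_*>0$.

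\emph{Step 6: conclusion.}
By Step 3, the sum in \eqref{e:log} equals $\ell^{3H-1/2}(\Gamma_3^\ell+o(1))$ in probability. For $H=1/6$, part (ii) follows from \eqref{e:tail}, \eqref{e:log} and \eqref{e:clt}.

For $H<1/6$, the functions $\ell^{1/2-3H}\log(\rho_\eta/\rho_\eta(-1))$ converge in law to $c_*\Gamma$, locally uniformly and jointly with $V$. On $[-1,1]$ the process $\Gamma$ is a Brownian motion run with a continuous, strictly increasing, deterministic clock. It is constant on each side of this interval. So it has almost surely a unique maximizer $x^*$, which lies in $(-1,1)$. Skorokhod's representation, Laplace's method and \eqref{e:tail} now give (iii).\qed

\appendix
\section{Ergodicity}\label{app}

\begin{proof}[Proof of Lemma \ref{lem:erg}]
Let $n\ge3$, $A\ge0$ and $\Psi(x)=(|x|-3-A)_+^n$. This function vanishes on $B_2$, so $L^U\Psi$ does not depend on $U$, and $L^U\Psi\le-c\Psi+C$. This gives exponential ergodicity of the diffusion in the norm weighted by $1+\Psi$ \cite{MT3}, and the bound $\mu^U(\Psi)\le C/c$.

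For the chain, let $A\ge\eta\|\nabla U\|_\infty$. Choose $\eta_0$, depending only on $b_2$, so that for $\eta\le\eta_0$
\[
\eta|b_2|\le1\ \text{ on }B_2,\qquad|x+\eta b_2(x)|\le(1-c\eta)|x|+C\eta\ \text{ outside }B_2 .
\]
Then $\Psi(x+\eta b(x))=0$ on $B_2$. Outside $B_2$, convexity gives $\Psi(x+\eta b(x))\le(1-c\eta)\Psi(x)+C\eta$. Also $e^{\eta\Delta}\Psi\le\Psi+C\eta(1+|x|)^{n-2}$. Hence
\[
Q\Psi\le(1-c\eta/2)\Psi+C\eta,
\]
with $C$ depending on $n$ and $A$. The transition density is positive and continuous. So there is a unique invariant probability measure, and its integral of $\Psi$ is at most $2C/c$ \cite{MT}.

Finally, let $U_k\to U$ in $\C^1$ with $\eta$ fixed. The measures $\nu_\eta^{U_k}$ have bounded second moments, and the transition operators converge uniformly on bounded functions. Every limit point is therefore invariant for the limiting chain, and equals $\nu_\eta^U$.
\end{proof}

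\begin{proof}[Proof of Lemma \ref{lem:zv}]
Put $\e=\lambda^{-1/2}$ and let $u\in\C_b^{1,\alpha}$ solve \eqref{e:zv}. Fix $x_0$ and let $A=e^{V(x_0)-V}$, so that $|A(x)-1|\le C|x-x_0|^\alpha$. Then
\[
(\lambda-\Delta)u^i=\Div\big((A-1)(e_i+\nabla u^i)\big)-\lambda(A-1)u^i .
\]
Evaluating the resolvent at $x_0$ gives
\[
|u(x_0)|\le C\e^{1+\alpha}(1+\|\nabla u\|_\infty)+C\e^\alpha\|u\|_\infty .
\]
The interior $\C^{1,\alpha}$ estimate for $\Div(A\nabla u^i)=\lambda Au^i-\partial_i(A-1)$ on the balls $B_\e(x_0)$ gives
\[
\|\nabla u\|_\infty+\e^\alpha[\nabla u]_\alpha\le C(\e^{-1}\|u\|_\infty+\e^\alpha).
\]
For small $\e$ these inequalities imply $\|u\|_\infty\le C\e^{1+\alpha}$, $\|\nabla u\|_\infty\le C\e^\alpha$ and $[\nabla u]_\alpha\le C$. The same argument, applied to the difference of two solutions, gives uniqueness. For the smooth potentials $V_r$ classical solutions exist. By compactness they converge in $\C^1_{\rm loc}$ to a solution for $V$.

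The coefficients of \eqref{e:Y} are locally H\"older continuous, and the diffusion matrix is bounded and uniformly elliptic. For large $\lambda$ the drift is dissipative and of linear growth, by the computation in \cite[Lemma A.1]{JWXZ}. So \eqref{e:Y} is weakly well posed, strong Feller and irreducible \cite{SV}, and it has a unique invariant probability measure.

By \eqref{e:stab} for smooth potentials, $\mu^{V_r}$ converges in $d_W$ to some measure $\mu$. The transformed coefficients for $V_r$ converge locally uniformly to those of \eqref{e:Y}. Hence the image of $\mu$ under $\Phi$ annihilates the generator of \eqref{e:Y} on $\C_c^\infty$. By Echeverr\'ia's theorem this image is $\widehat\mu$, so $\mu=\mu^V$.
\end{proof}

\end{document}
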